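# HISTOSPLINE DENSITY ESTIMATION ON BOXES OF EQUAL VOLUME: THE NUMBER OF CELLS REQUIRED UNDER MIXED SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuhn [1] estimates a bivariate density by counting the observations in the cells of a grid and fitting the smoothest function that matches the counts. With about $n^{2/3}$ cells he obtains a pointwise mean square error of order $n^{-1/3}$. We ask how well the same number of cells can do if they are laid out differently, and answer with the following procedure in dimension $d\ge2$.

(a) Halve the unit cube, halve the halves, and continue for $M$ stages. Each box is halved in the same direction as its parent, except that with probability $1/M$ the direction is drawn afresh. This gives $\ell=2^M$ boxes of equal volume.

(b) Count the observations in each box.

(c) Fit a spline to the counts, by interpolation or by smoothing, using a mixed derivative penalty.

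Suppose the density lies in a fixed ball of the Sobolev space of dominating mixed smoothness of integer order $r\ge1$. Put $\alpha=1/(2r)$ for the maximal pointwise mean square error, and $\alpha=1/(2r+1)$ for the integrated error. For $\ell\ge n^\alpha(\log n)^{33d}$, we show that the best risk obtainable from the counts in any fixed partition into at most $\ell$ measurable sets has the order of the minimax risk for

$$n\left(1-\frac{\alpha\log n}{\log \ell}\right)^{d-1}$$

ungrouped observations. The smoothing spline on the boxes of (a) attains this order. For smaller $\ell$ the risk is found to within a power of $\log n$.

Thus grouping can be done at no cost in order exactly when $\liminf\log\ell/\log n>\alpha$, whereas a grid needs at least $n^{d\alpha-o(1)}$ cells. In Kuhn's setting, $n^{2/3}$ rectangles of equal area give the minimax order $n^{-1/2}\log n$, while no grid with that many cells improves on $n^{-1/3}$.

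## Introduction

The first of the five sections below states the problem and gives the spline in computable form. The second constructs the partition and shows that averaging over its cells retains a definite fraction of the squared norm of every function in a Haar hyperbolic cross. The third derives error bounds from this. The fourth shows that no partition does better, whatever the shape of its cells, and contains the main result, Theorem 4.1. The fifth treats grids and strips. Three standard Sobolev inequalities are proved in the appendix. Throughout, the partition is chosen before the data are seen.

Histosplines were introduced by Boneva, Kendall and Stefanov [2], and Wahba [3] found their univariate rates. Kuhn [1] extended them to the square, with a penalty which would now be described as one of dominating mixed smoothness. Dyn and Wahba [4] defined interpolating and smoothing histosplines for a given collection of regions. We have not found the choice of the regions studied under mixed smoothness.

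For ungrouped data it is well known that mixed smoothness gives univariate rates up to logarithms. See [5] and [6] for regression and white noise, [7] for densities, and [8] for the approximation theory. We claim no novelty for the ungrouped rates. Those methods resolve rectangles of all aspect ratios at every location. A histogram has only one cell at each location, and a long thin cell excludes every cell that would cross it. That is the difficulty addressed here.

The closest statistical work is on estimation when each observation is reduced to one of $\ell$ symbols, by a rule that may vary between observations. Barnes, Han and Özgür [9] treat Hölder classes, and Acharya, Canonne, Singh and Tyagi [10] treat univariate Besov classes. For univariate Sobolev classes and integrated error, a number of symbols of order $n^{\alpha}$ already gives the ungrouped rate [10]. We find that for $d\ge2$ even $n^{\alpha+o(1)}$ symbols do not, and we determine the loss.

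Our lower bound follows [9] in controlling the trace of the information that survives grouping. The passage from a matrix concentration inequality to a recovery bound is familiar from random point sampling, as in Krieg and Ullrich [11]. Random dyadic tilings, with other distributions and for other purposes, were studied by Janson, Randall and Spencer [12].

## The Estimation Problem and Its Spline Solution

Fix integers $d\ge2$ and $r\ge1$. Let $D=[0,1]^d$, and let $\|\cdot\|$ be the norm of $L_2(D)$. Let $H$ be the Hilbert space with norm

$$\|g\|_H^2=\sum_{\mu\in\{0,\dots,r\}^d}\|\partial^\mu g\|^2. \tag{1.1}$$

Its elements are continuous, and $\sup|g|\le C\|g\|_H$ (Lemma A.1). Fix $L>1$, and let $\mathcal F$ be the set of probability densities on $D$ with $\|f\|_H\le L$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $d,r,L$.

We have $n$ independent observations from $f\in\mathcal F$. For a finite measurable partition of $D$, with null sets ignored, let $P$ be the orthogonal projection which replaces a function by its mean on each cell. Let $y$ be the histogram. On a cell $Q$ it equals the proportion of observations in $Q$ divided by the volume $|Q|$. Thus $Ey=Pf$.

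The two risks of an estimate are

$$R_0(\hat f)=\sup_{f\in\mathcal F}\sup_{s\in D}E|\hat f(s)-f(s)|^2,\qquad R_1(\hat f)=\sup_{f\in\mathcal F}E\|\hat f-f\|^2. \tag{1.2}$$

For $q=0,1$, let $R_q^*(n,\ell)$ be the infimum of $R_q(\hat f)$ over all partitions with at most $\ell$ cells and all estimates computed from the cell counts. We write

$$\alpha=\frac1{2r+q},\qquad \beta=2r-1+q, \tag{1.3}$$

$$\rho_0(x)=x^{-(2r-1)/(2r)}(\log x)^{d-1},\qquad \rho_1(x)=\left(\frac{(\log x)^{d-1}}{x}\right)^{2r/(2r+1)}. \tag{1.4}$$

Call a function constant on each cell a step function. For a step function $v$, define $S_\lambda v\in H$ as the solution of

$$\left.\begin{array}{ll}\text{minimize } \|Pg-v\|^2+\lambda\|g\|_H^2&\text{if }\lambda>0,\\[2pt] \text{minimize } \|g\|_H\text{ subject to }Pg=v&\text{if }\lambda=0.\end{array}\right\} \tag{1.5}$$

The density estimate is $\hat f_\lambda=S_\lambda y$. Any fixed equivalent Hilbert norm may replace (1.1) in (1.5), with a change only in the constants.

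**Prop. 1.1** Let $K$ be the reproducing kernel of $H$. Put $K_Q(s)=\int_QK(s,z)\,dz$ and $G_{QQ'}=\int_QK_{Q'}$. Then (1.5) has the unique solution

$$S_\lambda v=\sum_Qc_QK_Q,\qquad [c_Q]=\big(G+\lambda\,\mathrm{diag}(|Q|)\big)^{-1}\Big[\int_Qv\Big].$$

**Proof** The function $K_Q$ represents the functional $g\mapsto\int_Qg$. These functionals are independent because $H$ is dense in $L_2(D)$, so $G$ is positive definite. Projecting $g$ in $H$ onto the span of the $K_Q$ leaves $Pg$ unchanged, and reduces $\|g\|_H$ unless $g$ is already in that span. The formula is the solution of the remaining finite dimensional problem. QED

**Remark** For $d=2$ and $r=1$, let $g_1,g_2$ be the marginals of $g$. An equivalent squared norm is

$$\Big(\int g\Big)^2+\int (g_1')^2+\int(g_2')^2+\int(\partial_1\partial_2g)^2.$$

Its kernel is the product over the two coordinates of $\frac43+\frac12(s^2+z^2)-\max(s,z)$. With this norm and an equally spaced grid, $\hat f_0$ is the estimate of [1], and $R_0$ is the risk bounded in Theorem 4.2 of that report.

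## A Partition Which Retains the Hyperbolic Cross

Our aim here is a lower bound for $\|Pg\|$ on a space of Haar polynomials, given in Theorem 2.1. We follow the squared norm of $g$ through the successive bisections, giving each part of it a weight which measures its chance of surviving to the end.

Let $M\ge2$ and $\ell=2^M$. Every box in the construction carries a direction in $\{1,\dots,d\}$. At stage $0$ the only box is $D$, and it carries direction $1$. To pass to the next stage, each box independently chooses a direction. A box carrying $a$ chooses $b$ with probability

$$\gamma_{ab}=\Big(1-\frac1M\Big)\delta_{ab}+\frac1{dM}. \tag{2.1}$$

Its side in direction $b$ is halved, and both halves carry $b$. The boxes at stage $M$ are the cells. Each has volume $1/\ell$.

A *shape* is a vector $k$ of $d$ nonnegative integers. Write $|k|=\sum k_a$, and let $e_a$ be the $a$-th unit vector. Inequalities and maxima $j\vee k$ of shapes are taken coordinatewise. A dyadic box has shape $k$ if its sides have lengths $2^{-k_a}$.

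In one variable, let $E_i$ be averaging over the dyadic intervals of length $2^{-i}$. Put $\Delta_0=E_0$ and $\Delta_i=E_i-E_{i-1}$ for $i\ge1$. On $D$ put

$$\Delta_j=\Delta_{j_1}\otimes\cdots\otimes\Delta_{j_d},\qquad \Pi_m=\sum_{|j|\le m}\Delta_j.$$

The range $V_m$ of $\Pi_m$ is the Haar hyperbolic cross. For a dyadic box $Q$ of shape $k$ and a shape $p\ge k$, define

$$\Delta_p^Qg=1_Q\sum_{j:\ j\vee k=p}\Delta_jg. \tag{2.2}$$

**Lemma 2.1**

(a) The operators $\Delta^Q_p$, $p\ge k$, are mutually orthogonal projections whose sum is multiplication by $1_Q$. The function $\Delta_k^Qg$ is $1_Q$ times the mean of $g$ on $Q$.

(b) If $Q$ is halved into $Q',Q''$ of shape $k'$, then for $p'\ge k'$,

$$\Delta^{Q'}_{p'}+\Delta^{Q''}_{p'}=\sum_{p\ge k:\ p\vee k'=p'}\Delta_p^Q.$$

(c) If $g\in V_m$, $u\ge0$ and $|p|\ge m+u$, then $\|\Delta^Q_pg\|^2\le4^d2^{-u/2}\|g\|^2$.

**Proof** Let $I_a$ be the sides of $Q$. The operator (2.2) is a tensor product whose $a$-th factor is $1_{I_a}E_{k_a}$ if $p_a=k_a$, and $1_{I_a}\Delta_{p_a}$ if $p_a>k_a$. Multiplication by $1_{I_a}$ commutes with $E_i$ for $i\ge k_a$. This gives (a).

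Since $(j\vee k)\vee k'=j\vee k'$, both sides of (b) equal $1_Q\sum_{j\vee k'=p'}\Delta_j$.

For (c), suppose $j\vee k=p$. The function $\Delta_jg$ is constant on each box of shape $j$. The part of such a box lying in $Q$ is either empty or a fraction $2^{-|p-j|}$ of it. Hence

$$\|1_Q\Delta_jg\|^2\le2^{-|p-j|}\|\Delta_jg\|^2.$$

Only terms with $|j|\le m$ occur in (2.2), and for these $|p-j|\ge u$. By the triangle and Schwarz inequalities,

$$\|\Delta_p^Qg\|^2\le\|g\|^2\sum_{i:\ |i|\ge u}2^{-|i|}\le2^{-u/2}(1-2^{-1/2})^{-d}\|g\|^2,$$

where $i$ runs over shapes. Finally $(1-2^{-1/2})^{-1}<4$. QED

Consider the Markov chain which moves from $(k,a)$ to $(k+e_b,b)$ with probability $\gamma_{ab}$ and stops when $|k|=M$. For $p\ge k$, let $\pi(k,a;p)$ be the probability that the chain started at $(k,a)$ stops at a shape $\ge p$. Then $\pi=0$ when $|p|>M$. For $|k|<M$, conditioning on the first step gives

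$$\pi(k,a;p)=\sum_b\gamma_{ab}\,\pi\big(k+e_b,\,b;\,p\vee(k+e_b)\big). \tag{2.3}$$

**Lemma 2.2** Let $u\ge1$ be an integer. If $p\ge k$ and $|p|\le M-u$, then

$$\pi(k,a;p)\ge c_0(u/M)^{d-1},\qquad c_0=\frac1{4\,d^{d-1}(d-1)!}.$$

**Proof** There are at least $\binom{u+d-1}{d-1}\ge u^{d-1}/(d-1)!$ shapes $p^*\ge p$ with $|p^*|=M$. Each can be reached by first making all the required cuts in direction $a$, if there are any, and then taking the other directions one at a time. Such a path changes direction at most $d-1$ times. Its probability is therefore at least

$$(1-1/M)^M(dM)^{1-d}\ge\tfrac14(dM)^{1-d}.$$

Sum over $p^*$. QED

We write $A\preceq B$ when $B-A$ is positive semidefinite.

**Lemma 2.3** (Tropp [13], Theorem 1.3) Let $X_i$ be finitely many independent random symmetric matrices of order $h$, with $EX_i=0$. Suppose $X_i^2\preceq B_i$ for fixed matrices $B_i$, and $\sum B_i\preceq\delta I$. Then, for $x>0$, the probability that $\sum X_i$ has an eigenvalue $\le-x$ is at most $h\exp(-x^2/(8\delta))$.

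**Theorem 2.1** There are $c>0$ and $M_0$, depending only on $d$, such that for $M\ge M_0$ the following holds with probability at least $1-1/\ell$. For every integer $m$ with $0\le m\le M-16d\log_2M$,

$$\|Pg\|^2\ge c\left(\frac{M-m}{M}\right)^{d-1}\|g\|^2\qquad\text{for all } g\in V_m. \tag{2.4}$$

**Proof** Fix $m$. Write $\Pi=\Pi_m$, $u=\lfloor(M-m)/2\rfloor$ and $w_0=c_0(u/M)^{d-1}$. Define weights

$$w(k,a;p)=\begin{cases}w_0&\text{if }|p|<m+u,\\ \pi(k,a;p)&\text{if }|p|\ge m+u.\end{cases}$$

Since $m+u\le M-u$, Lemma 2.2 shows that

$$w(k,a;p)\ge w_0\qquad\text{whenever }|p|\le m+u. \tag{2.5}$$

For $0\le\tau\le M$ define an operator on $V_m$ by

$$\Phi_\tau=\sum_Q\sum_{p\ge k}w(k,a;p)\,\Pi\Delta_p^Q\Pi.$$

Here $Q$ runs over the boxes at stage $\tau$, and $k,a$ are the shape and direction of $Q$. Only $|p|\le M$ contributes.

At stage $0$ we have $\Delta_p^D=\Delta_p$, which vanishes on $V_m$ unless $|p|\le m$. At stage $M$ the weight is $1$ for $p=k$ and $0$ otherwise. Hence, by Lemma 2.1(a),

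$$\Phi_0=w_0I,\qquad\Phi_M=\Pi P\Pi. \tag{2.6}$$

Now condition on the construction up to stage $\tau<M$. Let $b$ be the direction chosen by $Q$. Lemma 2.1(b) gives

$$\Phi_{\tau+1}-\Phi_\tau=\sum_Q\sum_{p\ge k}\zeta_{Q,p}\,\Pi\Delta_p^Q\Pi,$$

where

$$\zeta_{Q,p}=w\big(k+e_b,b;p\vee(k+e_b)\big)-w(k,a;p).$$

There are three cases.

- If $|p|<m+u$, then $|p\vee(k+e_b)|\le|p|+1\le m+u$. So $\zeta_{Q,p}\ge0$ by (2.5), whichever direction is chosen.
- If $m+u\le|p|\le M$, then $|\zeta_{Q,p}|\le1$, and $\zeta_{Q,p}$ has mean zero by (2.3).
- If $|p|>M$, then $\zeta_{Q,p}=0$.

With both sums taken over the $p\ge k$ of the second case, put

$$Z_Q=\sum_p\zeta_{Q,p}\Delta_p^Q,\qquad U_Q=\sum_p\Delta_p^Q,\qquad X_Q=\Pi Z_Q\Pi.$$

The $X_Q$ are conditionally independent with mean zero, and

$$\Phi_{\tau+1}-\Phi_\tau\succeq\sum_QX_Q. \tag{2.7}$$

The operator $U_Q$ is an orthogonal projection determined by stage $\tau$. Also $Z_Q=U_QZ_QU_Q$ and $Z_Q^2\preceq U_Q$. There are at most $(M+1)^d$ terms in $U_Q$, so Lemma 2.1(c) bounds the operator norms

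$$\|U_Q\Pi U_Q\|=\|\Pi U_Q\Pi\|\le\delta,\qquad\delta=4^d(M+1)^d2^{-u/2}.$$

Consequently

$$X_Q^2=\Pi Z_Q(U_Q\Pi U_Q)Z_Q\Pi\preceq\delta\,\Pi U_Q\Pi.$$

The boxes are disjoint, so $\sum_Q\delta\,\Pi U_Q\Pi\preceq\delta I$.

Apply Lemma 2.3 with $x=w_0/(2M)\ge cM^{-d}$. We have $\dim V_m\le2^{dM}$. Since $u\ge8d\log_2M-1$, we also have $\delta\le CM^{-3d}$. Therefore

$$\sum_QX_Q\succeq-\frac{w_0}{2M}I$$

except with probability at most $2^{dM}\exp(-cM^d)$.

There are at most $M^2$ pairs $(m,\tau)$. As $d\ge2$, the total exceptional probability is at most $2^{-M}$ for large $M$. Outside the exceptional event, summing (2.7) over $\tau$ and using (2.6) gives $\Pi P\Pi\succeq\frac12w_0I$ on $V_m$. Since $u\ge(M-m)/3$, this is (2.4). QED

Call an outcome of the construction *good* if it satisfies the conclusion of Theorem 2.1. This property does not involve $n$, $r$, $L$ or the choice of risk. The exponent $16d$ has not been optimized, and the result is an asymptotic one.

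**Remark** In a good partition, every axis-parallel box $B\subset D$ with $|B|\ge8^dM^{16d}/\ell$ contains a whole cell, whatever its proportions. Indeed, $B$ contains a dyadic box $R$, of shape $k$ say, with $|R|\ge4^{-d}|B|$. The product $h_R$ of the Haar functions of the sides of $R$ belongs to $V_{|k|+d}$, so $Ph_R\ne0$ by (2.4). A dyadic box on which $h_R$ has nonzero integral must lie in $R$. In a grid, by contrast, some slab of volume at least $\frac12\ell^{-1/d}$ contains no cell.

## Error Bounds on the Density Estimate

We now fix a good partition with $\ell=2^M$ cells, increasing $M_0$ if necessary so that $M-32d\log_2M\ge1$. We first carry (2.4) over to $H$. The bias and the variance are then bounded separately, both for the smoothing spline and for the interpolating spline.

For an integer $m$ with $1\le m\le M-32d\log_2M$, put

$$N=2^m,\qquad\vartheta=\left(\frac{M-m}M\right)^{d-1},\qquad\lambda=\vartheta N^{-2r}, \tag{3.1}$$

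and let $\|g\|_\lambda^2=\|Pg\|^2+\lambda\|g\|_H^2$.

**Prop. 3.1** For all $g\in H$ and $s\in D$,

$$\|g\|^2\le C\vartheta^{-1}\|g\|_\lambda^2,\qquad|g(s)|^2\le C\vartheta^{-1}Nm^{d-1}\|g\|_\lambda^2. \tag{3.2}$$

**Proof** Let $t=M-m$ and $m'=m+\lfloor t/2\rfloor$. Then $M-m'\ge t/2\ge16d\log_2M$, so (2.4) applies to $V_{m'}$. It gives

$$\|\Pi_{m'}g\|\le C\vartheta^{-1/2}\|P\Pi_{m'}g\|.$$

Since $P$ is a contraction and $\vartheta\le1$,

$$\|g\|\le C\vartheta^{-1/2}\big(\|Pg\|+\|g-\Pi_{m'}g\|\big).$$

Let $\|\cdot\|_{(1)}$ be the norm (1.1) with $r=1$. We have $\vartheta^{-1}\le M^{d-1}$, and so Lemma A.1(a) gives

$$\vartheta^{-1/2}\|g-\Pi_{m'}g\|\le CM^{d-1}2^{-t/2}N^{-1}\|g\|_{(1)}\le CN^{-1}\|g\|_{(1)}.$$

By Lemma A.1(b) and Young's inequality, for any $\epsilon>0$,

$$N^{-1}\|g\|_{(1)}\le\epsilon\|g\|+C_\epsilon N^{-r}\|g\|_H.$$

Taking $\epsilon$ small, we obtain

$$\|g\|\le C\vartheta^{-1/2}\|Pg\|+CN^{-r}\|g\|_H.$$

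This is the first inequality in (3.2). The second follows from it and Lemma A.1(c). QED

**Lemma 3.1** Let $S$ be a linear map from step functions to $H$ with $\|Sv\|_\lambda^2\le A\|v\|^2$ for all $v$. Then, for $f\in\mathcal F$ and $s\in D$,

$$\operatorname{Var}\,(Sy)(s)\le CA\,\frac{Nm^{d-1}}{n\vartheta}.$$

**Proof** By (3.2), $(Sv)(s)=\int v\,v_s$ for a step function $v_s$ with $\|v_s\|^2\le CA\vartheta^{-1}Nm^{d-1}$. Now $\int y\,v_s$ is the average of $v_s$ over the sample. Its variance is at most $\|v_s\|^2\sup f/n$, and $\sup f\le C$. QED

**Theorem 3.1** With the choices (3.1),

$$R_q(\hat f_\lambda)\le C\left[(Nm^{d-1})^{1-q}N^{-2r}+\frac{Nm^{d-1}}{n\vartheta}\right],\qquad q=0,1.$$

**Proof** The normal equations for (1.5) are

$$\langle S_\lambda v,g\rangle_\lambda=\int v\,Pg\qquad(g\in H).$$

Taking $g=S_\lambda v$ shows that $\|S_\lambda v\|_\lambda\le\|v\|$. Lemma 3.1 with $A=1$ now bounds the variance at every point, and hence also its integral.

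The function $b=f-E\hat f_\lambda=f-S_\lambda Pf$ satisfies $\langle b,g\rangle_\lambda=\lambda\langle f,g\rangle_H$. Taking $g=b$ gives $\|b\|_\lambda^2\le\lambda\|f\|_H^2$. The two inequalities (3.2) then bound the squared bias. QED

The next theorem shows that Kuhn's rule of exact interpolation also works on these cells, at the cost of a power of a logarithm.

**Theorem 3.2** There is $\kappa=\kappa(d,r)$ such that

$$R_q(\hat f_0)\le C(\log\ell)^\kappa\left(\ell^{-\beta}+\frac\ell n\right),\qquad q=0,1.$$

**Proof** Use (3.1) with $M-m=\lceil32d\log_2M\rceil$. Both $\ell/N$ and $\vartheta^{-1}$ are then bounded by powers of $M$.

The function $b=f-S_0Pf$ is the orthogonal projection of $f$ in $H$ onto the null space of $P$. Hence $\|b\|_\lambda^2\le\lambda\|f\|_H^2$, and the squared bias is bounded as in Theorem 3.1.

For the variance, fix a smooth function with integral one and compact support in the interior of $D$. Given a step function $v$, map this function affinely onto each cell, multiply by the value of $v$ there, and add the results. The sum $g$ satisfies $Pg=v$. On a cell of shape $k$, the derivative $\partial^\mu$ produces a factor $\prod_a2^{k_a\mu_a}\le\ell^r$. The supports are disjoint, so

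$$\|S_0v\|_H\le\|g\|_H\le C\ell^r\|v\|.$$

Thus $\|S_0v\|_\lambda^2\le C(\ell/N)^{2r}\|v\|^2$. Apply Lemma 3.1. QED

## Lower Bounds and the Optimal Number of Cells

In this section the cells are arbitrary measurable sets. We show that the factor in (2.4) has a counterpart for every partition, convert this into a bound on the risk, and compare the result with Theorem 3.1.

Write $\chi_\nu(x)=\exp(2\pi\mathrm i\,\nu\cdot x)$. For $m\ge1$ and $N=2^m$, let

$$\Lambda_m=\bigcup_{|j|=m}\{\nu\in\mathbb Z^d:\ 2^{j_a}\le\nu_a<2^{j_a+1}\text{ for all }a\}.$$

The blocks in this union are disjoint and have $N$ elements each. So $\#\Lambda_m\asymp Nm^{d-1}$.

**Lemma 4.1** Consider any partition with at most $\ell$ cells, and let $t=\max\{\log_2(\ell/N),\log_2(2m)\}$. Then

$$\sum_{\nu\in\Lambda_m}\|P\chi_\nu\|^2\le C\left(\frac tm\right)^{d-1}\#\Lambda_m.$$

**Proof** We may suppose $t\le m$, since each term is at most one.

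For $z\in\mathbb R^d$, let $2^{-\xi_a}$ be the distance from $z_a$ to the nearest integer. The Fejér kernel of order $J=2^{j_a+2}$ has Fourier coefficients $(1-|\nu_a|/J)_+$. These are nonnegative, and are at least $\frac12$ for $|\nu_a|<2^{j_a+1}$. The value of the kernel at $z_a$ is at most

$$\min\{J,\ 4^{\xi_a}/(4J)\}\le4\cdot2^{j_a}4^{-(j_a-\xi_a)_+}.$$

Majorizing the indicator of each block by $2^d$ times the product of these coefficients, we find for any cell $Q$ that

$$\sum_{\nu\in\Lambda_m}\Big|\int_Q\chi_\nu\Big|^2\le CN\int_Q\int_QW(x-x')\,dx\,dx', \tag{4.1}$$

where

$$W(z)=\sum_{|j|=m}4^{-\sigma(j)},\qquad\sigma(j)=\sum_a(j_a-\xi_a)_+.$$

Put $v=(2d-1)t$, and let $B$ be the periodic set on which $\sum\xi_a>m+v$. Outside $B$, for $|j|=m$,

$$\sum_a|j_a-\xi_a|=2\sigma(j)+\sum_a(\xi_a-j_a)\le2\sigma(j)+v.$$

So at most $(4i+2v+5)^{d-1}$ of these shapes have $\sigma(j)<i+1$. Summing over $i\ge0$ with weights $4^{-i}$ gives $W\le Ct^{d-1}$ outside $B$.

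On $B$ we use $W\le(m+1)^{d-1}$. The set of points of $D$ whose coordinates have product less than $\epsilon\le\frac14$ has volume at most $C\epsilon(\log(1/\epsilon))^{d-1}$. Hence

$$|B\cap D|\le C2^{-m-v}(m+v)^{d-1}.$$

Since $m+v\le2dm$, it follows that

$$\frac1{|Q|}\int_Q\int_QW(x-x')\,dx\,dx'\le Ct^{d-1}|Q|+C2^{-m-v}m^{2d-2}.$$

Now sum over the cells. The choice of $t$ gives

$$\ell\,2^{-m-v}\le2^{-(2d-2)t}\le(2m)^{-(2d-2)},$$

so the sum is at most $Ct^{d-1}$. Because $\|P\chi_\nu\|^2=\sum_Q|Q|^{-1}|\int_Q\chi_\nu|^2$, (4.1) bounds the required quantity by $CNt^{d-1}$. QED

In the remaining lower bounds we use the following observation. There is a constant $c_1>0$ such that

$$\int g=0,\quad\|g\|_H\le c_1\qquad\Longrightarrow\qquad1+g\in\mathcal F,\quad1+g\ge\tfrac12. \tag{4.2}$$

**Lemma 4.2** Let $N\ge1$. Let $\Lambda$ be a set of $T$ nonzero vectors of nonnegative integers, each satisfying $\prod_a\max(1,\nu_a)\le2^dN$. Suppose that $\sum_{\nu\in\Lambda}\|P\chi_\nu\|^2\le\eta T$, with $\eta>0$. Then every estimate computed from the counts satisfies

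$$R_0(\hat f)\ge cT\min\Big\{N^{-2r},\frac1{n\eta}\Big\},\qquad R_1(\hat f)\ge c\min\Big\{N^{-2r},\frac T{n\eta}\Big\}.$$

With $\eta=1$, these bounds also hold for estimates using the ungrouped sample.

**Proof** Let $f,f'$ be densities with $f'\ge\frac12$. Bounding the Kullback divergence by the chi-square divergence shows that the divergence between the two laws of the counts is at most

$$2n\|P(f-f')\|^2. \tag{4.3}$$

For the ungrouped sample, (4.3) and all that follows hold with $P$ equal to the identity.

We use the two point bound and Assouad's lemma ([14], Theorems 2.2 and 2.12) in the following form. Suppose a family of laws is indexed by $\{-1,1\}^h$, and indices differing in one place give divergence at most one. Then every estimate of the index has maximal expected number of wrong signs at least $ch$.

For $R_0$, put

$$g_s(x)=\epsilon\sum_{\nu\in\Lambda}\cos\big(2\pi\nu\cdot(x-s)\big).$$

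Then $g_s(s)=\epsilon T$. The terms are orthogonal in $H$, so $\|g_s\|_H^2\le C\epsilon^2TN^{2r}$. Orthogonality in the variable $s$ gives

$$\int_D\|Pg_s\|^2ds\le\epsilon^2\sum_{\nu\in\Lambda}\|P\chi_\nu\|^2\le\epsilon^2\eta T.$$

Choose $s$ with $\|Pg_s\|^2\le\epsilon^2\eta T$. Let $\epsilon^2T$ be a small constant times $\min\{N^{-2r},1/(n\eta)\}$. By (4.2) and (4.3), the densities $1$ and $1+g_s$ lie in $\mathcal F$ and give divergence at most one in each direction. Hence $R_0\ge c\epsilon^2T^2$.

For $R_1$, at least half of the $\nu\in\Lambda$ satisfy $\|P\chi_\nu\|^2\le2\eta$. Summing over these only, consider the functions

$$1+\epsilon\sum_\nu\pm\cos(2\pi\nu\cdot x),$$

where $\epsilon^2$ is a small constant times $\min\{N^{-2r}/T,1/(n\eta)\}$. By (4.2) they lie in $\mathcal F$ and are at least $\frac12$. By (4.3), a change of one sign gives divergence at most one. Estimate each sign by that of the corresponding Fourier coefficient of $\hat f$. Bessel's inequality and Assouad's lemma then give $R_1\ge c\epsilon^2T$. QED

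**Lemma 4.3** Suppose that, for functions $g$ of one specified coordinate, the equation $Pg=0$ amounts to at most $h$ linear conditions, where $h\ge1$ is an integer. Then every estimate computed from the counts has $R_q(\hat f)\ge ch^{-\beta}$.

**Proof** The real trigonometric polynomials in that coordinate, of degree at most $h$ and with mean zero, form a space of dimension $2h$. Those with $Pg=0$ form a subspace of dimension at least $h$. The sum of squares of an orthonormal basis of this subspace has integral at least $h$, so it is at least $h$ at some point $s$. Hence there is $g$ with

$$Pg=0,\qquad\|g\|=1,\qquad g(s)^2\ge h,\qquad\|g\|_H\le Ch^r.$$

For small $c$, the densities $1\pm ch^{-r}g$ lie in $\mathcal F$ and give the counts the same law. Comparing them at $s$ and in $L_2$ proves the two bounds. QED

We can now prove the main result.

**Theorem 4.1** Let $q\in\{0,1\}$, and let $n$ be sufficiently large in terms of $d,r,L$. Then, uniformly for $\ell\ge n^\alpha(\log n)^{33d}$,

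$$R_q^*(n,\ell)\asymp\rho_q(n\theta),\qquad\theta=\left(1-\frac{\alpha\log n}{\log\ell}\right)^{d-1}. \tag{4.4}$$

The upper bound is attained by a smoothing spline $\hat f_\lambda$ on any good partition with $M=\lfloor\log_2\min(\ell,n)\rfloor$. The minimax risk for ungrouped data is of order $\rho_q(n)$.

**Proof** First suppose $\ell\le n$. Put $t_0=\log_2(\ell/n^\alpha)$. Then

$$t_0\ge33d\log_2\log n,\qquad\theta=(t_0/\log_2\ell)^{d-1}\ge(\log_2n)^{1-d}.$$

Let $N=2^m$ be the largest power of two with

$$N\le\big(n\theta\,(\log n)^{-q(d-1)}\big)^\alpha. \tag{4.5}$$

Then $m\asymp M\asymp\log n\asymp\log(n\theta)$, and

$$0\le\log_2(n^\alpha/N)\le C\log\log n\le Ct_0.$$

It follows that $M-m\ge t_0-1\ge32d\log_2M$ for large $n$. It also follows that $M-m$, and the number $t$ of Lemma 4.1, are both of order $t_0$. Thus $\vartheta\asymp\theta$ in (3.1).

By (4.5),

$$(Nm^{d-1})^{1-q}N^{-2r}\asymp\frac{Nm^{d-1}}{n\theta}\asymp\rho_q(n\theta). \tag{4.6}$$

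Theorem 3.1 gives the upper bound. For the lower bound, take any partition with at most $\ell$ cells. By Lemma 4.1, Lemma 4.2 applies with $\Lambda=\Lambda_m$ and $\eta=C\theta$. Now use (4.6).

Repeating this last step with $\theta$ and $\eta$ replaced by $1$ gives the lower bound $c\rho_q(n)$ for ungrouped data. Finally, if $\ell\ge n$ then $2^{1-d}\le\theta\le1$, because $\alpha\le\frac12$. The upper bound for $\ell=n$ and the ungrouped lower bound therefore prove the remaining assertions. QED

**Theorem 4.2** Let $q\in\{0,1\}$.

(a) For a sequence $\ell_n$, we have $R_q^*(n,\ell_n)=O(\rho_q(n))$ if and only if $\liminf\log\ell_n/\log n>\alpha$.

(b) For large $n$ and every $\ell\ge1$, with $\kappa$ as in Theorem 3.2,

$$c\min(\ell,n^\alpha)^{-\beta}\le R_q^*(n,\ell)\le C(\log n)^\kappa\min(\ell,n^\alpha)^{-\beta}.$$

**Proof** If the condition in (a) holds, $\theta$ is bounded away from zero in (4.4). If it fails, replace $\ell_n$ by $\max\{\ell_n,\lceil n^\alpha(\log n)^{33d}\rceil\}$, which cannot increase $R_q^*$. Then $\theta\to0$ along a subsequence, and $\rho_q(n\theta)/\rho_q(n)\to\infty$ along it.

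The lower bound in (b) follows from Lemma 4.3 with $h=\ell$, together with the ungrouped bound $c\rho_q(n)\ge cn^{-\alpha\beta}$. For the upper bound, let $\ell'$ be the largest power of two not exceeding $\min(\ell,n^\alpha)$. Then $\ell'/n\le(\ell')^{-\beta}$. Apply Theorem 3.2 with $\ell'$ cells, or use the estimate $\hat f=1$ if $\ell'<2^{M_0}$. QED

**Remark** The lower bound in (4.4) still holds if each observation is recorded by its cell in a fixed partition of its own, with at most $\ell$ cells. In Lemmas 4.1 and 4.2 one simply replaces $\|Pg\|^2$ by its average over the $n$ partitions. So, in the range of Theorem 4.1, one histogram with boxes of equal volume is as good in order as any such system of partitions.

## Grids and Strips

Two layouts appear in [1]: the grid, and a division of the square into vertical strips which are then cut horizontally, as in Gessaman [15]. We show that, with fixed boundaries, neither comes near the number of cells in Theorem 4.2. Boundaries determined by the data are not treated here.

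**Prop. 5.1** For a grid with at most $\ell$ cells, equally spaced or not, every estimate computed from the counts has $R_q(\hat f)\ge c\,\ell^{-\beta/d}$.

**Proof** Some axis is divided into $h\le\ell^{1/d}$ intervals. For a function of that coordinate alone, $Pg=0$ consists of $h$ conditions. Apply Lemma 4.3. QED

**Prop. 5.2** Let $d=2$. Divide the square into vertical strips, and cut each strip horizontally in any manner, obtaining at most $\ell$ rectangles. Then every estimate computed from the counts has

$$R_q(\hat f)\ge c\,(n\ell)^{-\beta/(\beta+3)}.$$

**Proof** Put $N=\lceil(n\ell)^{1/(\beta+3)}\rceil$. It suffices to show that $R_q\ge cN^{-\beta}$.

Suppose first that some strip contains an interval $[x_0,x_0+1/N]$ of the first axis. Take a fixed nonzero smooth $\phi$ with mean zero and support in $(0,1)$, and put

$$g(x)=cN^{1/2-r}\phi\big(N(x_1-x_0)\big).$$

Then $Pg=0$, and (4.2) applies for small $c$. Also $\sup g^2\asymp N^{1-2r}$ and $\|g\|^2\asymp N^{-2r}$. The densities $1\pm g$ give the bound.

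Otherwise every strip has width at most $1/N$. Let $\Lambda=\{(0,i):N\le i<2N\}$. For $\nu\in\Lambda$ and a cell $Q=I\times J$,

$$\frac1{|Q|}\Big|\int_Q\chi_\nu\Big|^2\le|I|\min\Big\{|J|,\frac1{N^2|J|}\Big\}\le\frac1{N^2}.$$

Lemma 4.2 therefore applies with $T=N$ and $\eta=\ell/N^2$. It gives

$$R_q\ge c\min\{N^{-\beta},\ N^3/(n\ell)\}=cN^{-\beta}.$$

QED

**Remark** The minimax order is $n^{-\alpha\beta+o(1)}$, and $\alpha(\beta+3)=1+2\alpha$. To reach it, a grid thus needs at least $n^{d\alpha-o(1)}$ cells, and a strip partition of the square at least $n^{2\alpha-o(1)}$.

In the setting of [1] we have $d=2$, $r=1$ and $q=0$. Prop. 5.1 shows that Kuhn's order $n^{-1/3}$ cannot be improved on any grid with $n^{2/3}$ cells. For the same number of cells, Theorem 4.1 has $\theta=\frac14$ and gives the minimax order $n^{-1/2}\log n$. By Theorem 3.2, his interpolating spline reaches that order to within a power of $\log n$ on a good partition with only about $n^{1/2}$ cells.

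## Appendix

We prove here the inequalities used in Prop. 3.1. They are standard in the theory of mixed smoothness; see [8]. As before, $\|\cdot\|_{(1)}$ is the norm (1.1) with $r=1$.

**Lemma A.1** Let $g\in H$, $m\ge1$ and $N=2^m$. Then

(a) $\|g-\Pi_mg\|^2\le Cm^{d-1}4^{-m}\|g\|_{(1)}^2$;

(b) $\|g\|_{(1)}\le C\|g\|^{1-1/r}\|g\|_H^{1/r}$;

(c) $g$ has a continuous version, and $\sup_s|g(s)|^2\le CNm^{d-1}\big(\|g\|^2+N^{-2r}\|g\|_H^2\big)$.

**Proof** In one variable, Poincaré's inequality on each dyadic interval gives

$$\|\Delta_iv\|\le\|v-E_{i-1}v\|\le2^{1-i}\|v'\|\qquad(i\ge1).$$

Applying this in each coordinate with $j_a\ge1$, we get $\|\Delta_jg\|\le C2^{-|j|}\|g\|_{(1)}$. Squaring and summing over $|j|>m$ proves (a).

Higher order reflection and a cutoff give a linear extension operator from $(0,1)$ to $\mathbb R$ which is bounded both in $L_2$ and in the Sobolev space of order $r$ ([16], Chapter 5). Apply it in each coordinate, and let $\Gamma$ be the Fourier transform of the extension of $g$. With $\omega(\xi)=\prod_a(1+|\xi_a|)$, we then have

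$$\int|\Gamma|^2\le C\|g\|^2,\qquad\int\omega^{2r}|\Gamma|^2\le C\|g\|_H^2,\qquad\|g\|_{(1)}^2\le C\int\omega^2|\Gamma|^2.$$

Hölder's inequality gives (b).

The set $\{\omega\le x\}$ has volume at most $Cx(1+\log x)^{d-1}$ for $x\ge1$. Since $2r>1$,

$$\int\frac{d\xi}{1+(\omega/N)^{2r}}\le C\sum_{i\ge0}2^{-2ri}\,2^iN(m+i)^{d-1}\le CNm^{d-1}.$$

By the Schwarz inequality, $(\int|\Gamma|)^2$ is at most a constant times the right side of (c). Fourier inversion completes the proof. QED
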